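\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mtc}[1]{\mathcal{#1}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Limits of Sharing Cuts Between Distributions in Production Planning with Decision-Dependent Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of distributions that any enhancement of the L-Shaped method of Pantuso and Hewitt must visit on their single-market production planning problem. The problem has $m$ facilities, $J$ production levels and $J^m$ distributions, which are learned only by visiting them. We assume that the joint law of the demand and of the yields of any group of facilities depends only on the levels of that group. The tolerance $\eps$ is additive and scaled by total capacity. If a visit reveals the scenarios, $J^{\Theta(\min\{m,1/\eps\})}$ visits are necessary and sufficient in the worst case. If it reveals only aggregated optimality cuts, $J^{\Omega(\min\{m,1/\eps^2\})}$ visits are necessary on some instances whose facilities cannot be shut down. For equal capacities and fixed prices, $J^{O(\min\{m,1/\eps^2\})}\,m\log(2/\eps)$ such visits suffice.
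\end{abstract}

\section{Introduction}\label{sec:intro}

A two-stage stochastic program with finitely many decision-dependent distributions has the form
\begin{equation}\label{eq:sp}
z^*=\min_{x\in\mtc{X}} z(x),\qquad z(x)=C^\top x+Q_{d(x)}(x),\qquad Q_d(x)=\Ex_{\pr{P}_d}[Q(x,\xi)],
\end{equation}
where the regions $(\mtc{X}_d)_{d\in\mtc{D}}$ partition $\mtc{X}$ and $d(x)$ is the index of the region containing $x$. Pantuso and Hewitt \cite{PanH25} solve \eqref{eq:sp} by an L-Shaped method in which a cut computed from $\pr{P}_d$ is switched off outside $\mtc{X}_d$. Such cuts say nothing about a region until its distribution has been visited, and $\mtc{D}$ is typically exponentially large. The authors propose three remedies as future work: adapting the cuts of one distribution to another, a multi-cut version of the method, and preprocessing that discards regions.

In this paper we determine how many visits techniques of this kind can save on the first production planning problem of \cite{PanH25}. There are $m$ facilities. The volume $x_f$ of facility $f$ must lie in one of $J\geq2$ disjoint compact intervals $I_{f1},\ldots,I_{fJ}\subset[0,\infty)$, called levels. Thus $\mtc{D}=\{1,\ldots,J\}^m$ and $\mtc{X}_d=\prod_f I_{f,d_f}$. Each $\pr{P}_d$ is a finitely supported distribution of $\xi=(Y,D)$, where $Y\in[0,1]^m$ holds the yields and $D\geq0$ is the demand. Output is sold at price $P$ up to the demand and at price $O$ beyond it, so that
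\begin{align}
Q(x,\xi)&=\min_{w,o\geq0}\{-Pw-Oo \mid w+o=Y^\top x,\ w\leq D\}\nonumber\\
&=-PY^\top x+(P-O)(Y^\top x-D)^+.\label{eq:recourse}
\end{align}
The prices $P>O\geq0$ are arbitrary but fixed, and $0\leq C_f\leq P$. Unlike \cite{PanH25}, we do not require a level that contains zero. This matters only for the lower bound of Section~\ref{sec:agg}.

Let $u_f=\max\bigcup_l I_{fl}$ be the capacity of facility $f$ and let $V=\sum_fu_f$. The revenue lost to oversupply is at most $\Delta=(P-O)V$. For $0<\eps\leq1$, we call $x\in\mtc{X}$ \emph{$\eps$-optimal} if $z(x)\leq z^*+\eps\Delta$.

Nothing can be shared between unrelated distributions. We therefore assume that a facility's level does not affect the other facilities or the demand.
\begin{itemize}
\item[\textbf{A1}] For every set $T$ of facilities, the law of $((Y_f)_{f\in T},D)$ under $\pr{P}_d$ depends only on $(d_f)_{f\in T}$.
\end{itemize}
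The yields may be arbitrarily correlated. Assumption A1 holds, in particular, if there are jointly distributed variables $Y_{fl}$ and $D$ such that $\pr{P}_d$ is the law of $((Y_{f,d_f})_f,D)$. We call such instances \emph{coupled}.

Our first contribution concerns methods that may use all the scenarios of the distributions they visit. Under A1, the worst-case number of visits needed to find an $\eps$-optimal solution is $J^{\Theta(\min\{m,1/\eps\})}$ (Theorem~\ref{thm:S}). The upper bound comes from valid cuts, accurate to $\eps\Delta$, for all $J^m$ distributions. They are computed from a number of distributions that does not depend on $m$. The lower bound shows that no way of sharing cuts can improve the order of the exponent. For the subclass of coupled instances we prove a weaker lower bound, with $\eps^{-2/3}$ in place of $1/\eps$.

Our second contribution concerns methods that retain only cuts aggregated over the scenarios, as the basic method of \cite{PanH25} does. They need $J^{\Omega(\min\{m,1/\eps^2\})}$ visits on some coupled instances in which no level contains zero. For equal capacities we give a method that attains this order in the exponent, with an extra factor $O(m\log(2/\eps))$ (Theorem~\ref{thm:A}). Hence aggregating cuts can square the exponent, however the aggregated cuts are later lifted or combined. All these bounds count visits and not running time.

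Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} defines the methods we consider. Sections~\ref{sec:scen} and~\ref{sec:agg} treat the two kinds of method, and Section~\ref{sec:concl} concludes.

\section{Literature and contribution}\label{sec:lit}

Programs of the form \eqref{eq:sp} go back to \cite{JonWW98}, where the distributions are enumerated implicitly. The L-Shaped method \cite{VanW69} was adapted to production planning with endogenous yields in \cite{HewP25} and to the general problem in \cite{PanH25}.

The closest later work is that of Fatemi-Anaraki, Grunow, Pantuso and Weltge \cite{FatGPW26}. They observe that a method relying on distribution-specific cuts alone visits every distribution. To avoid this, they strengthen the mean-value inequalities of \cite{PanH25} and extend them to subsets of distributions. Their observation concerns one family of cuts and leaves open what other cuts can achieve. A bound that uses only means can be wrong by $\Delta/4$, as we show in Section~\ref{sec:example}. Another approach removes the dependence on decisions by transforming the random variables \cite{BazCV24}. It requires an explicit description of that dependence, which we do not assume.

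For exogenous uncertainty, Birge and Louveaux \cite{BirL88} compare iteration bounds of the single-cut and multi-cut algorithms. Our comparison is between the two kinds of information and covers every algorithm that uses them. Basu, Jiang, Kerger and Molinaro \cite{BasJKM23} prove that mixed-integer convex optimization requires a number of first-order queries exponential in the number of integer variables. Their objectives are general convex functions, required to be Lipschitz only within each integer fiber. Here the recourse is the fixed two-variable program \eqref{eq:recourse}, neighboring regions are tied together by A1, and one visit reveals the objective on a whole region.

We borrow several tools. Assumption A1 is the no-signaling condition of physics \cite{PopR94}. Our cuts combine the random construction of covering arrays \cite{KleS73} with DeVore's kernel for Jackson's theorem \cite{DeV68}. Distributions with equal low-order marginals are dual to polynomial approximation \cite{BogIVW16}, and multiplying by a parity is a standard way to build them \cite{Spa08}. Hiding an optimum from most queries is also standard \cite{FeiMV11,SinV15}.

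To our knowledge, the bounds below are the first to quantify, for arbitrary methods, the number of distributions needed under A1. They rest on two new constructions. Lemma~\ref{lem:h} gives a perturbation whose $2^m$ conditional expectations are all dominated by one density, which allows it to be planted without violating A1. Theorem~\ref{thm:agglow} gives scenarios in which the hidden optimum cancels exactly from every coefficient of the aggregated cuts of distant regions.

\section{Methods that share information between distributions}\label{sec:model}

A \emph{method} knows the levels, the prices and the costs. It learns about the distributions by \emph{visiting} indices $d\in\mtc{D}$ of its choice. It may be adaptive and randomized, and its computation is unrestricted.

\begin{definition}
With \emph{scenario access}, a visit to $d$ returns $\pr{P}_d$. With \emph{aggregate access}, it returns all the aggregated optimality cuts that can be generated at points of $\mtc{X}_d$. We denote by $N_S(m,J,\eps)$ and $N_A(m,J,\eps)$, respectively, the least $N$ such that some method with at most $N$ visits returns an $\eps$-optimal solution with probability at least $1/2$ on every instance satisfying A1.
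\end{definition}

An aggregated cut generated at $x$ is an affine minorant of $Q_d$ on $\R^m_+$ that is tight at $x$. A single visit with aggregate access thus determines $Q_d$ on all of $\mtc{X}_d$, and $N_S\leq N_A\leq J^m$. The cut of an individual scenario is $-PY^\top x$ or $-OY^\top x-(P-O)D$. When $O>0$ and the demand is a known positive constant, this cut reveals $Y$, so a multi-cut method has scenario access.

Let $\dist$ be the Hamming distance on $\mtc{D}$. The number of indices at distance less than $r$ from a given one is $B(m,r)=\sum_{j<r}\binom mj(J-1)^j$. All our lower bounds use the following lemma.

\begin{lemma}\label{lem:hide}
Let $(\mtc{I}_a)_{a\in\mtc{D}}$ be instances with the same levels, prices and costs. Assume that, whenever $\dist(d,a)\geq r$, a visit to $d$ in $\mtc{I}_a$ returns an answer independent of $a$ and $d$, and no point of $\mtc{X}_d$ is $\eps$-optimal in $\mtc{I}_a$. Then a method that succeeds with probability at least $1/2$ on every $\mtc{I}_a$ needs at least
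\begin{equation}\label{eq:bound}
\frac{J^m}{2B(m,r)}-1
\end{equation}
visits in the worst case.
\end{lemma}
\begin{proof}
Fix the random choices of a method with at most $N$ visits, and give it the common answer at every visit. Its visits and the region of its output form at most $N+1$ indices. If $a$ is at distance at least $r$ from all of them, the method runs in the same way on $\mtc{I}_a$ and fails. Hence it succeeds for at most $(N+1)B(m,r)$ values of $a$. Averaging over the random choices gives $(N+1)B(m,r)\geq J^m/2$.
\end{proof}

We record three further facts. First, $B(m,r)\leq\lambda^{-r}(1+(J-1)\lambda)^m$ for $0<\lambda\leq1$. If $4$ divides $m$, the choice $\lambda=1/(3(J-1))$ gives
\begin{equation}\label{eq:ball}
B(m,m/4)\leq\Big(\tfrac43\big(3(J-1)\big)^{1/4}\Big)^m\leq J^{5m/6}.
\end{equation}
The last inequality holds for $J=2$, and $J^{5/6}/(J-1)^{1/4}$ increases for $J\geq2$.

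Second, we may \emph{pad} an instance with facilities that have zero yield, zero cost, levels not containing zero, and total capacity at most $V$. This preserves A1 and coupling, gives a method no new information, and at most doubles $\Delta$. A lower bound for $m'\leq m$ facilities and tolerance $2\eps$ is therefore a lower bound for $m$ facilities and tolerance $\eps$.

Third, induction shows that the numbers $b_j=\binom{2j}{j}4^{-j}$ satisfy
\begin{equation}\label{eq:b}
b_{j+1}=\frac{2j+1}{2j+2}\,b_j,\qquad\sum_{i=0}^jb_i=(2j+1)b_j,\qquad b_j\geq\frac1{2\sqrt j}\quad(j\geq1).
\end{equation}

\section{Scenario access}\label{sec:scen}

We begin by deriving cuts for distributions that have not been visited. We then show that the order of the exponent in the number of visits they use cannot be reduced.

\subsection{Cuts for distributions that are not visited}

We replace the kink in \eqref{eq:recourse} by a polynomial of degree $k$. Each monomial then involves at most $k$ facilities. By A1, its expectation can be read from any distribution with the same levels at these facilities.

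\begin{lemma}\label{lem:poly}
Let $k\equiv2\pmod4$ be positive. There is a polynomial $p(s)=\sum_{i=0}^kp_is^i$, convex on $[-1,1]$, such that $\sum_i|p_i|\leq4^k$ and
$$s^+-\frac{\pi}{2(k+2)}\leq p(s)\leq s^+\qquad\forall s\in[-1,1].$$
\end{lemma}
\begin{proof}
Let $L$ be the Legendre polynomial of even degree $n=(k+2)/2$. Its smallest positive zero $t_1$ satisfies $t_1\leq\sin(\pi/(2n))\leq\pi/(k+2)$, see \cite[Section 6.21]{Sze75}. Following \cite{DeV68}, let $\nu$ be the probability density on $[-1,1]$ proportional to $(L(t)/(t^2-t_1^2))^2$. It is an even polynomial of degree $k-2$. Since $L$ is orthogonal to polynomials of lower degree, $\int(t^2-t_1^2)\nu(t)\,dt=0$. Hence $\int|t|\nu(t)\,dt\leq t_1$.

On $[-1,1]$ the function $\bar p(s)=\int(s-t)^+\nu(t)\,dt$ satisfies $\bar p''=\nu$, so it is a convex polynomial of degree $k$. Jensen's inequality and $(s-t)^+\leq s^++(-t)^+$ give $s^+\leq\bar p(s)\leq s^++t_1/2$. We set $p=\bar p-\pi/(2(k+2))$.

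Finally, $|p|\leq1$ on $[-1,1]$. By Bernstein's ellipse inequality \cite[Chapter 4]{DeVL93}, such a polynomial is bounded by $(1+\sqrt2)^k$ on the unit circle. Parseval's identity gives $\sum_i|p_i|\leq\sqrt{k+1}\,(1+\sqrt2)^k\leq4^k$.
\end{proof}

\begin{theorem}\label{thm:cuts}
Assume A1 and let $k=4\lceil1/(2\eps)\rceil-2$. There is a set $\mtc{D}_0\subseteq\mtc{D}$, depending only on $J$, $\eps$ and the capacities, with
$$|\mtc{D}_0|\leq J+\Big\lceil J^k\big(k\ln(4J)+\ln(10/\eps)\big)\Big\rceil$$
and the following property. The distributions indexed by $\mtc{D}_0$ determine, for every $d\in\mtc{D}$, a convex function $\underline Q_d$ on $\mtc{U}=\prod_f[0,u_f]$ such that
$$Q_d-\eps\Delta\leq\underline Q_d\leq Q_d.$$
\end{theorem}
\begin{proof}
Give each tuple $(f_1,\ldots,f_k)$ of facilities the weight $\prod_i(u_{f_i}/V)$. The weights sum to one. Call a tuple \emph{covered} if every assignment of levels to its distinct facilities occurs in some member of $\mtc{D}_0$. If $\mtc{D}_0$ consists of $N=\lceil J^k(k\ln(4J)+\ln(10/\eps))\rceil$ independent uniform indices, a given tuple is uncovered with probability at most
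$$J^k\exp(-NJ^{-k})\leq4^{-k}\eps/10.$$
Fix an outcome in which the uncovered tuples have total weight at most $4^{-k}\eps/10$. Add to it the $J$ indices $(l,\ldots,l)$, which by A1 determine all mean yields.

For $x\in\mtc{U}$ define
$$w_f=\frac{x_fY_f}{u_f}-\frac{\min\{D,V\}}{V}\in[-1,1],\qquad s=\sum_f\frac{u_f}{V}\,w_f.$$
As $Y^\top x\leq V$, we have $(Y^\top x-D)^+=Vs^+$. With $p$ from Lemma~\ref{lem:poly}, let
$$G_d(x)=-P\,\Ex_{\pr{P}_d}[Y]^\top x+\Delta\,\Ex_{\pr{P}_d}[p(s)].$$
This function is convex on $\mtc{U}$. Since $k+2\geq2/\eps$, it satisfies $Q_d-\frac\pi4\eps\Delta\leq G_d\leq Q_d$.

Expanding the powers of $s$ shows that $\Ex_{\pr{P}_d}[p(s)]$ is the weighted average over all tuples of
$$\Ex_{\pr{P}_d}\Big[\sum_{i=0}^kp_i\,w_{f_1}\cdots w_{f_i}\Big].$$
Each such term is at most $4^k$ in absolute value. For a covered tuple, A1 allows us to compute it from a member of $\mtc{D}_0$. Let $\tilde G_d$ be obtained from $G_d$ by dropping the terms of uncovered tuples. It is determined by the distributions in $\mtc{D}_0$, and $|\tilde G_d-G_d|\leq\eps\Delta/10$.

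Let $\underline Q_d$ be the convex envelope of $\tilde G_d-\eps\Delta/10$ on $\mtc{U}$. Since $G_d$ is convex, $G_d-\eps\Delta/5\leq\underline Q_d\leq G_d$. The claim follows from $\pi/4+1/5<1$.
\end{proof}

Let $\mu$ be the variable that represents the expected recourse in the master problem of \cite{PanH25}. Every affine minorant $\ell$ of $\underline Q_d$ gives a valid cut $x\in\mtc{X}_d\implies\mu\geq\ell(x)$, whether or not $d$ was visited. A minimizer of $C^\top x+\underline Q_{d(x)}(x)$ over $\mtc{X}$ is $\eps$-optimal, and the minimum is a lower bound on $z^*$ that certifies this.

\subsection{A lower bound}

In the rest of Section~\ref{sec:scen} our instances have an even number $m$ of facilities, yields in $\{0,1\}$ and demand $m/2$. For $y\in\{0,1\}^m$ let $c=c(y)=\sum_fy_f-m/2$. Then $c$ is an integer and $c^+$ is the oversupply at $x=\one$. We first reduce the task to constructing distributions.

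\begin{lemma}\label{lem:plant}
Let $\pr{P}_0$ be a distribution on $\{0,1\}^m$ that is invariant under permutations of the facilities. For each $a\in\mtc{D}$ let $(\pr{P}^a_d)_{d\in\mtc{D}}$ be distributions with $\pr{P}^a_d=\pr{P}_0$ whenever $\dist(d,a)\geq r$. Assume that $\pr{P}^a_a$ has the same mean as $\pr{P}_0$ and that $\Ex_{\pr{P}^a_a}[c^+]\leq\Ex_{\pr{P}_0}[c^+]-\gamma$. If $\eps<\gamma/m$, there are costs and levels for which Lemma~\ref{lem:hide} applies with scenario access. Each facility has unit capacity and a level that contains zero.
\end{lemma}
\begin{proof}
Let $C_f=\Ex_{\pr{P}_0}[Y_f(P-(P-O)\Ind\{c>0\})]\in[0,P]$. Then zero is a subgradient at $\one$ of the convex function $z_0(x)=C^\top x+\Ex_{\pr{P}_0}[Q(x,\xi)]$. Hence $z(x)=z_0(x)\geq z_0(\one)$ whenever $\dist(d(x),a)\geq r$.

Let $I_{f1}=[0,1-\eta]$, and let the other levels be disjoint closed subintervals of $(1-\eta,1]$, one of which contains $1$. The region $\mtc{X}_a$ contains a point of $[1-\eta,1]^m$. The function $C^\top x+Q_a(x)$ is $P$-Lipschitz in the $\ell_1$ norm, and its value at $\one$ is at most $z_0(\one)-(P-O)\gamma$. Therefore, for small $\eta>0$,
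\begin{equation}\label{eq:gap}
z^*\leq z_0(\one)-(P-O)\gamma+Pm\eta<z_0(\one)-\eps\Delta,
\end{equation}
as required.
\end{proof}

We cannot simply replace one distribution by a better one, because A1 forces its neighbors to inherit its marginals. The next lemma ensures that they can do so and remain probability distributions.

Let $\Ex_u$ denote expectation under the uniform distribution on $\{0,1\}^m$. The functions $\chi_A(y)=\prod_{f\in A}(2y_f-1)$, for $A\subseteq\{1,\ldots,m\}$, form an orthonormal basis. For $h=\sum_A\hat h(A)\chi_A$ and a set $T$ of facilities, we write
$$h_T=\Ex_u[h\mid(y_f)_{f\in T}]=\sum_{A\subseteq T}\hat h(A)\chi_A.$$

\begin{lemma}\label{lem:h}
Let $m$ be even and let $r$ be an integer with $1\leq r\leq m/2$. There are functions $h$ and $q$ on $\{0,1\}^m$, invariant under permutations, such that
\begin{itemize}
\item[(i)] $\hat h(A)=0$ whenever $|A|\leq m-r$;
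\item[(ii)] $\Ex_u[q]=1$, and $|h_T|\leq q$ for every $T$;
\item[(iii)] $\Ex_u[h\,c^+]\leq-r/(180m)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{A sign condition.} Call $h$ \emph{aligned} if $\hat h(A)=0$ for odd $|A|$ and $(-1)^{|A|/2}\hat h(A)\geq0$ for even $|A|$. Taking the real part of $e^{i\phi c}=\prod_f\big(\cos\frac\phi2+i(2y_f-1)\sin\frac\phi2\big)$ gives
\begin{equation}\label{eq:cos}
\cos(\phi c)=\sum_{|A|\text{ even}}(-1)^{|A|/2}\sin^{|A|}\!\big(\tfrac\phi2\big)\cos^{m-|A|}\!\big(\tfrac\phi2\big)\,\chi_A.
\end{equation}
Since $m$ is even, $\cos(\phi c)$ is aligned for every real $\phi$.

Let $h$ be aligned with $\Ex_u[h]=0$. Then $\Ex_u[hc]=0$, and $\Phi(\phi)=\Ex_u[h\cos(\phi c)]$ is nonnegative by Parseval's identity. Every integer $c$ satisfies Fej\'er's identity $|c|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos(\phi c)}{1-\cos\phi}\,d\phi$. Using $c^+=(c+|c|)/2$ and $1-\cos\phi\leq2$, we obtain
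\begin{equation}\label{eq:sign}
\Ex_u[h\,c^+]=-\frac1{4\pi}\int_{-\pi}^\pi\frac{\Phi(\phi)}{1-\cos\phi}\,d\phi\leq-\frac1{8\pi}\int_{-\pi}^\pi\Phi(\phi)\,d\phi=-\frac14\,\Ex_u[h\,\Ind\{c=0\}].
\end{equation}

\emph{The perturbation.} Let $\sigma=r/(4m)\leq1/8$ and
$$g(t)=\int_{-\sigma}^\sigma\cos(\theta t)\,\frac{\sigma-|\theta|}{\sigma^2}\,d\theta=\Big(\frac{\sin(\sigma t/2)}{\sigma t/2}\Big)^2.$$
The function $h^0=(-1)^cg(c)$ is an average of the functions $\cos((\pi+\theta)c)$ with $|\theta|\leq\sigma$. By \eqref{eq:cos} it is aligned, and its coefficient at $A$ is at most $(\sigma/2)^{m-|A|}$ in absolute value.

Let $\tilde h$ be obtained from $h^0$ by deleting the terms with $|A|\leq m-r$. The absolute values of the deleted coefficients sum to at most
$$\sum_{j\geq r}\binom mj\Big(\frac\sigma2\Big)^j\leq\sum_{j\geq r}\frac{(r/8)^j}{j!}\leq\Big(\frac e8\Big)^r=:\tau.$$
Hence $|\tilde h_T-h^0_T|\leq\tau$ for every $T$. Note that $\tau\leq r\tau<0.34$. Let $\beta=b_{m/2}$ be the uniform probability of $c=0$. The function $\tilde h$ is aligned, has mean zero, and is at least $1-\tau$ where $c=0$. By \eqref{eq:sign},
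\begin{equation}\label{eq:gain}
\Ex_u[\tilde h\,c^+]\leq-0.165\,\beta.
\end{equation}

\emph{The dominating function.} Write $\nabla g(t)=g(t+1)-g(t)$. Let $|T|=m-j$ and $t=\sum_{f\in T}y_f-m/2$, so that $t$ is an integer with $c-j\leq t\leq c$. Then
$$|h^0_T(y)|=2^{-j}\Big|\sum_{i=0}^j\binom ji(-1)^ig(t+i)\Big|=2^{-j}|\nabla^jg(t)|.$$
Consequently $|\tilde h_T|\leq\tilde q$ for every $T$, where
$$\tilde q=\tau+\sum_{j=0}^m2^{-j}\sum_{t=c-j}^c|\nabla^jg(t)|.$$

It remains to bound $\Ex_u[\tilde q]$. Poisson summation gives $\sum_{t\in\mathbb Z}g(t)=\|g\|_{L^1(\R)}=2\pi/\sigma$. Since $g$ is entire of exponential type $\sigma$, Bernstein's inequality \cite[Section 11.3]{Boa54} gives $\|g^{(j)}\|_{L^1}\leq\sigma^j\|g\|_{L^1}$. For $j\geq1$ we have $\nabla^jg(t)=\int_{[0,1]^j}g^{(j)}(t+s_1+\cdots+s_j)\,ds$, and thus $\sum_{t\in\mathbb Z}|\nabla^jg(t)|\leq\|g^{(j)}\|_{L^1}$. Every value of $c$ has probability at most $\beta$, so
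$$\Ex_u[\tilde q]\leq\tau+\frac{2\pi\beta}{\sigma}\sum_{j\geq0}(j+1)\Big(\frac\sigma2\Big)^j\leq\tau+8\pi\Big(\frac{16}{15}\Big)^2\frac{\beta m}{r}\leq29\,\frac{\beta m}r.$$
The last step uses $r\tau<0.34$ and $\beta m\geq\sqrt{m/2}\geq1$, see \eqref{eq:b}.

Dividing $\tilde h$ and $\tilde q$ by $\Ex_u[\tilde q]$ gives functions that satisfy (i) and (ii). Property (iii) follows from \eqref{eq:gain}, since $0.165/29>1/180$.
\end{proof}

\begin{theorem}\label{thm:scenlow}
Let $m$ be even, let $r$ be an integer with $1\leq r\leq m/2$, and let $\eps<r/(180m^2)$. Then $N_S(m,J,\eps)$ is at least \eqref{eq:bound}. This holds already for instances with unit capacities, yields in $\{0,1\}$, deterministic demand, and a level containing zero at each facility.
\end{theorem}
\begin{proof}
Take $h$ and $q$ from Lemma~\ref{lem:h}. Let $\pr{P}_0$ have density $q$ with respect to the uniform distribution, and let $\pr{P}^a_d$ have density
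$$q+h_T,\qquad T=\{f\mid d_f=a_f\}.$$
This is a probability density by (i) and (ii). Its marginal on a set $T'$ of facilities has density $q_{T'}+h_{T\cap T'}$. The set $T\cap T'$ depends on $d$ only through $(d_f)_{f\in T'}$, so A1 holds.

If $\dist(d,a)\geq r$, then $|T|\leq m-r$ and $h_T=0$ by (i). Property (i) also shows that $h$ has no linear terms, so $\pr{P}^a_a$ and $\pr{P}_0$ have the same mean. By (iii), Lemma~\ref{lem:plant} applies with $\gamma=r/(180m)$.
\end{proof}

\subsection{The number of visits}

The two bounds agree up to the constant in the exponent.

\begin{theorem}\label{thm:S}
There are absolute constants $\alpha_1,\alpha_2,n_0>0$ such that, if $n=\min\{m,1/\eps\}\geq n_0$, then
$$J^{\alpha_1n}\leq N_S(m,J,\eps)\leq J^{\alpha_2n}.$$
\end{theorem}
\begin{proof}
The upper bound follows from $N_S\leq J^m$ and from Theorem~\ref{thm:cuts}, in which $k<2/\eps+2$. For the lower bound, let $m'$ be the largest multiple of $4$ not exceeding $\min\{m,1/(1500\eps)\}$. Theorem~\ref{thm:scenlow} applies to $m'$ facilities, $r=m'/4$ and tolerance $2\eps$. Padding and \eqref{eq:ball} give $N_S(m,J,\eps)\geq J^{m'/6}/2-1$.
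\end{proof}

\subsection{A numerical example}\label{sec:example}

The constant $\alpha_1$ is small, but a simpler construction already applies at practical tolerances. Let $m=J=2$, $P=4$, $O=0$, $C=(1,1)$ and $D=1$. Under three of the four distributions the yields are independent fair bits, and $x=\one$ costs $2-4\cdot\frac34=-1$. Under the fourth they equal $(1,0)$ or $(0,1)$ with equal probability, and $x=\one$ costs $2-4=-2$. A visit to one of the first three does not indicate which of the others is the fourth. The following proposition extends this example.

\begin{proposition}\label{prop:parity}
Let $m$ be even and $\eps<1/(4\sqrt2\,m^{3/2})$. With scenario access, $J^m/2-1$ visits are necessary in the worst case over coupled instances with unit capacities and deterministic demand.
\end{proposition}
\begin{proof}
Let $(Y_{f,a_f})_f$ be uniform on $\{y\mid c(y)\text{ even}\}$, and let all other $Y_{fl}$ be independent fair bits. Then $\pr{P}^a_d$ is uniform for $d\neq a$, and $\pr{P}^a_a$ has density $1+h$ with $h=\cos(\pi c)=\pm\chi_{\{1,\ldots,m\}}$. By \eqref{eq:sign} and \eqref{eq:b}, $\Ex_u[hc^+]\leq-1/(4\sqrt{2m})$. Apply Lemma~\ref{lem:plant} with $r=1$.
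\end{proof}

When $O=0$ we have $|z^*|\leq\Delta$, so a relative error of $10^{-4}$, the tolerance used in \cite{PanH25}, implies $\eps$-optimality with $\eps=10^{-4}$. At this tolerance Proposition~\ref{prop:parity} applies to every even $m\leq146$. After padding, it also gives a lower bound of $J^{\Omega(\min\{m,\eps^{-2/3}\})}$ for coupled instances.

Finally, A1 cannot be weakened to its single-facility case. Under $\pr{P}_0$ let all yields equal one fair bit. Let $\pr{P}^a_a$ be uniform on $\{c=0\}$, and let $\pr{P}^a_d=\pr{P}_0$ for $d\neq a$. Each yield is a fair bit under every distribution, yet the expected recourse at $\one$ differs by $\Delta/4$. Lemma~\ref{lem:plant} applies with $\gamma=m/4$, so $J^m/2-1$ visits are needed for every $\eps<1/4$.

\section{Aggregate access}\label{sec:agg}

The cuts of Theorem~\ref{thm:cuts} use higher moments, which aggregation discards. In this section we show that the loss cannot be recovered in general.

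\subsection{A lower bound}

Suppose that each of the $j$ facilities with $d_f\neq a_f$ adds independent noise to the total output. The expected oversupply then grows like the concave function $\sqrt j$. Further scenarios can contribute a convex function of $j$. We choose them so that, for $j\geq r$, the two contributions cancel in value and in every coefficient of the cut. An advantage of order $\sqrt r$ remains at $j=0$.

\begin{theorem}\label{thm:agglow}
Let $r$ be an integer with $16\leq r\leq m/2$, and let $\eps<\sqrt r/(60m)$. Then $N_A(m,J,\eps)$ is at least \eqref{eq:bound}. The instances are coupled and have unit capacities and deterministic demand. All their levels lie close to the capacity, so none contains zero.
\end{theorem}
\begin{proof}
Fix $a\in\mtc{D}$. We construct random variables $W_{fl}=R_{fl}+Z/m$, where $Z$ is common to all facilities and levels. Given $d$, we write $j=\dist(d,a)$, $W_f=W_{f,d_f}$, $R_f=R_{f,d_f}$ and $S=\sum_fW_f$.

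\emph{The noise component.} Let $\kappa=\frac12-\frac1{8m}$. Let $\zeta_1,\ldots,\zeta_m$ be independent and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Set
$$R_{fl}=(\kappa-\Ind\{l=a_f\})\zeta_f,\qquad Z=\tfrac12+(1-\kappa)\sum_f\zeta_f.$$
Then $S=\frac12+\sum_{f:d_f\neq a_f}\zeta_f$. Denote $\Ex|S|$ by $F(j)$. A sum of $j$ of the $\zeta_f$ is a centered binomial variable with $2j$ trials, so $|S|=\frac12$ with probability $\binom{2j+1}{j}4^{-j}=2b_{j+1}$. Adding one more $\zeta_f$ can change the sign of $S$, or the conditional mean of $|S|$, only on this event. It follows that
\begin{equation}\label{eq:noise}
F(j+1)-F(j)=\tfrac12b_{j+1},\qquad\Ex[R_f\sgn S]=\kappa b_j\,\Ind\{d_f\neq a_f\}.
\end{equation}
For $d_f=a_f$ the second identity holds because $\zeta_f$ is independent of $S$.

\emph{The threshold components.} For a non-integer $t\in(0,m+\frac12]$, set $R_{fl}=\Ind\{l\neq a_f\}$ and $Z=-t$. Then
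\begin{equation}\label{eq:thr}
|S|=|j-t|,\qquad R_f\sgn S=\sgn(j-t)\,\Ind\{d_f\neq a_f\}.
\end{equation}

\emph{The mixture.} Consider the lines $\ell_i(t)=F(i)+\kappa b_i(t-i)$ for $r\leq i\leq m$. For $i<m$, \eqref{eq:b} and \eqref{eq:noise} give
\begin{align*}
(\ell_i-\ell_{i+1})(i)&=\big(\kappa-\tfrac12\big)b_{i+1}<0,\\
(\ell_i-\ell_{i+1})(i+1)&=\Big(\frac1{4i+4}-\frac1{8m}\Big)b_i>0.
\end{align*}
Hence $\ell_i$ and $\ell_{i+1}$ cross at some $t_i\in(i,i+1)$. Let $H$ be the continuous function that equals $\ell_r$ to the left of $t_r$ and passes from $\ell_i$ to $\ell_{i+1}$ at each $t_i$. For integers $j$ with $r\leq j\leq m$ we have $H(j)=F(j)$ and $H'(j)=\kappa b_j$.

Let $\omega_i=\kappa(b_i-b_{i+1})/2$ for $r\leq i<m$. Let $t_m=m+\frac12$ and $\omega_m=\kappa(b_r+b_m)/2$. These weights are positive and sum to $\kappa b_r$. Define
$$K(t)=\sum_{i=r}^m\omega_i|t-t_i|.$$
To the left of $t_r$, the slopes of $H$ and $K$ are $\kappa b_r$ and $-\kappa b_r$. At each $t_i$ with $i<m$, they change by $-2\omega_i$ and $2\omega_i$. Thus $H+K$ equals a constant $\Gamma$ on $(-\infty,t_m]$, and $\Gamma$ does not depend on $a$.

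Let $M=1+\kappa b_r\leq\frac54$. Draw $(R,Z)$ from the noise component with probability $1/M$, and from the threshold component $t_i$ with probability $\omega_i/M$. For $j\geq r$, \eqref{eq:noise} and \eqref{eq:thr} give
$$\Ex|S|=\frac{H(j)+K(j)}M=\frac\Gamma M,\qquad\Ex[R_f\sgn S]=\frac{H'(j)+K'(j)}M\,\Ind\{d_f\neq a_f\}=0.$$
The numbers $\Ex[W_f\sgn S]$ therefore all equal $\Ex[Z\sgn S]/m$. As they sum to $\Ex|S|$, we conclude that
\begin{equation}\label{eq:flat}
\Ex[W_f\sgn S]=\frac\Gamma{Mm}\qquad\text{for all $f$, whenever }j\geq r.
\end{equation}
For $j=0$ we have instead $M\,\Ex|S|=F(0)+K(0)=\Gamma-(\ell_r(0)-F(0))$. By \eqref{eq:b} and $r\geq16$,
\begin{equation}\label{eq:dip}
\ell_r(0)-F(0)=\frac12\sum_{i=1}^rb_i-\kappa rb_r\geq\frac{(r+1)b_r-1}2\geq\frac{\sqrt r}8.
\end{equation}

\emph{The instance.} Let $s$ be an independent fair sign, and set
$$Y_{fl}=\frac12+\frac{sW_{fl}}3,\qquad D=\frac m2.$$
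In every component $|W_{fl}|\leq1+\frac3{4m}\leq\frac32$, so the yields lie in $[0,1]$. Take any costs $C_f\in[0,P]$. Let the levels be disjoint closed subintervals of $[1-\eta,1]$, one of which contains $1$.

We have $Y^\top\one-D=sS/3$, and $|S|$ is bounded below by a positive number independent of $a$ and $d$. For small $\eta$, the sign of $Y^\top x-D$ therefore equals that of $sS$ on a neighborhood of $[1-\eta,1]^m$. On this neighborhood $Q_d$ is affine, and this affine function is the only cut a visit to $d$ returns. By the symmetry of $s$,
$$\Ex[Y_f]=\tfrac12,\qquad\Pr(sS>0)=\tfrac12,\qquad\Ex[Y_f\Ind\{sS>0\}]=\tfrac14+\tfrac16\Ex[W_f\sgn S].$$
For $j\geq r$, \eqref{eq:flat} shows that the cut is
$$-\frac P2\sum_fx_f+(P-O)\Big[\Big(\frac14+\frac\Gamma{6Mm}\Big)\sum_fx_f-\frac m4\Big],$$
which depends on neither $a$ nor $d$.

Finally, $Q_d(\one)=-Pm/2+(P-O)\Ex|S|/6$ for every $d$. By \eqref{eq:dip} and $M\leq\frac54$, we have $Q_d(\one)-Q_a(\one)\geq(P-O)\sqrt r/60$ when $j\geq r$. On each region, $z$ differs from $C^\top\one+Q_d(\one)$ by at most $Pm\eta$. For small $\eta$, no point of a region with $j\geq r$ is thus $\eps$-optimal, and Lemma~\ref{lem:hide} applies.
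\end{proof}

\subsection{A method for equal capacities}

For equal capacities, local search over random blocks of $O(1/\eps^2)$ facilities gives a corresponding upper bound.

\begin{proposition}\label{prop:search}
Assume A1 and $u_1=\cdots=u_m=u$, and let $k=\lceil4/\eps^2\rceil$. There is a method with aggregate access that returns an $\eps$-optimal solution with probability at least $1/2$ after at most
$$J^{\min\{m,k\}}\Big\lceil m\ln\frac{8P}{\eps(P-O)}\Big\rceil$$
visits.
\end{proposition}
\begin{proof}
If $k\geq m$, visit every distribution. Otherwise start from any $x\in\mtc{X}$ and repeat the following step. Draw a uniform set $T$ of $k$ facilities, visit the $J^k$ indices that agree with $d(x)$ outside $T$, and move to the best point of their regions.

Let $x^*$ be optimal and let $\theta=k/m$. The new point is no worse than the point $x'$ that equals $x^*$ on $T$ and $x$ elsewhere. Write
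$$z(x)=\sum_f\big(C_f-P\,\Ex_{\pr{P}_{d(x)}}[Y_f]\big)x_f+(P-O)\,\Ex_{\pr{P}_{d(x)}}(Y^\top x-D)^+.$$
By A1, the $f$-th term of the sum depends only on $x_f$. The average over $T$ of the sum at $x'$ is thus $1-\theta$ times its value at $x$ plus $\theta$ times its value at $x^*$. For the oversupply we use
$$(Y^\top x'-D)^+\leq\Big(\sum_{f\notin T}x_fY_f-(1-\theta)D\Big)^++\Big(\sum_{f\in T}x^*_fY_f-\theta D\Big)^+.$$
By A1, the expectations of these two terms under $\pr{P}_{d(x')}$ can be computed under $\pr{P}_{d(x)}$ and $\pr{P}_{d(x^*)}$, respectively. Neither of these distributions depends on $T$.

For fixed $v\in[0,u]^m$, the sampling error $\sum_{f\in T}v_f-\theta\sum_fv_f$ has mean zero and variance at most $ku^2/4$. Its positive and negative parts thus each have mean at most $u\sqrt k/4$. Applying this with $v_f=x_fY_f$ and with $v_f=x_f^*Y_f$, we obtain
\begin{align*}
\Ex_T[z(x')]-z^*&\leq(1-\theta)(z(x)-z^*)+(P-O)u\sqrt k/2\\
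&\leq(1-\theta)(z(x)-z^*)+\theta\eps\Delta/4.
\end{align*}
The initial error is at most $2PV$. After $\lceil\theta^{-1}\ln(8P/(\eps(P-O)))\rceil$ steps the expected error is at most $\eps\Delta/2$. Markov's inequality completes the proof.
\end{proof}

\subsection{The number of visits}

\begin{theorem}\label{thm:A}
There are absolute constants $\alpha_1,\alpha_2,n_0>0$ such that, if $n=\min\{m,1/\eps^2\}\geq n_0$, then $N_A(m,J,\eps)\geq J^{\alpha_1n}$. The bound is attained on coupled instances in which no level contains zero. On instances with equal capacities that satisfy A1, $J^{\alpha_2n}\lceil m\ln(8P/(\eps(P-O)))\rceil$ visits with aggregate access suffice.
\end{theorem}
\begin{proof}
Let $m'$ be the largest multiple of $4$ not exceeding $\min\{m,(250\eps)^{-2}\}$. Theorem~\ref{thm:agglow} applies to $m'$ facilities, $r=m'/4$ and tolerance $2\eps$. Padding and \eqref{eq:ball} give $N_A(m,J,\eps)\geq J^{m'/6}/2-1$. The upper bound is Proposition~\ref{prop:search}.
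\end{proof}

For example, let $m\geq64$ be a multiple of $4$ and $\eps=1/(150\sqrt m)$. Scenario access solves every instance satisfying A1 with $J^{O(\sqrt m)}$ visits. Aggregate access needs at least $J^{m/6}/2-1$ visits on the instances of Theorem~\ref{thm:agglow}. The following corollary locates the tolerance at which each kind of access is forced into almost complete enumeration.

\begin{corollary}\label{cor:threshold}
Consider instances with equal capacities that satisfy A1 and need not have a level containing zero. Fix $J$, let $m\to\infty$ through even values, and let $\eps=\eps(m)$. The worst-case number of visits is
\begin{itemize}
\item[(i)] with scenario access, $|\mtc{D}|^{o(1)}$ if $\eps m\to\infty$ and $|\mtc{D}|^{1-o(1)}$ if $\eps m\to0$;
\item[(ii)] with aggregate access, $|\mtc{D}|^{o(1)}$ if $\eps\sqrt m\to\infty$ and $|\mtc{D}|^{1-o(1)}$ if $\eps\sqrt m\to0$.
\end{itemize}
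\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:cuts} and Proposition~\ref{prop:search}. For the lower bounds, use Theorem~\ref{thm:scenlow} with $r=\lceil200\eps m^2\rceil$ and Theorem~\ref{thm:agglow} with $r=\max\{16,\lceil(61\eps m)^2\rceil\}$. In both cases $r=o(m)$, so $B(m,r)=J^{o(m)}$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We studied how far the L-Shaped method of \cite{PanH25} can be improved by sharing information between distributions, on its single-market production planning problem and under assumption A1. With scenario access, the worst-case number of visits is $J^{\Theta(\min\{m,1/\eps\})}$. With aggregated cuts and facilities that cannot be shut down, the exponent rises to at least order $\min\{m,1/\eps^2\}$. The lower bounds carry over to the second problem of \cite{PanH25}, which reduces to \eqref{eq:recourse} with one location and no transportation costs.

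These are worst-case results. The hard instances have exponentially many scenarios per distribution, and the lower bounds do not apply to a method that is given formulas for all the distributions. Theorem~\ref{thm:cuts} uses exact moments and does not bound the time needed to solve the master problem.

We leave three questions open. First, for coupled instances with scenario access, we have only placed the exponent between the orders $\eps^{-2/3}$ and $\eps^{-1}$. Second, we do not know whether aggregation remains as costly when every facility can be shut down, since varying the total volume then exposes more of the distribution. Third, we have no upper bound comparable to Theorem~\ref{thm:cuts} for many demand locations or for integer recourse.

\begin{thebibliography}{99}

\bibitem{BasJKM23} A.~Basu, H.~Jiang, P.~Kerger, and M.~Molinaro. Information complexity of mixed-integer convex optimization. arXiv:2308.11153, 2023.

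\bibitem{BazCV24} M.~Bazotte, M.~Carvalho, and T.~Vidal. Solving two-stage stochastic programs with endogenous uncertainty via random variable transformation. Preprint, 2024.

\bibitem{BirL88} J.~R. Birge and F.~V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. \emph{European Journal of Operational Research}, 34:384--392, 1988.

\bibitem{Boa54} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem{BogIVW16} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO}, 2016.

\bibitem{DeV68} R.~A. DeVore. On Jackson's theorem. \emph{Journal of Approximation Theory}, 1:314--318, 1968.

\bibitem{DeVL93} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{FatGPW26} S.~Fatemi-Anaraki, M.~Grunow, G.~Pantuso, and S.~Weltge. Network flexibility design under endogenous uncertainty. arXiv:2609.31420, 2026.

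\bibitem{FeiMV11} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40:1133--1153, 2011.

\bibitem{HewP25} M.~Hewitt and G.~Pantuso. Production planning under demand and endogenous supply uncertainty. arXiv:2506.23780, 2025.

\bibitem{JonWW98} T.~W. Jonsbr{\aa}ten, R.~J.-B. Wets, and D.~L. Woodruff. A class of stochastic programs with decision dependent random elements. \emph{Annals of Operations Research}, 82:83--106, 1998.

\bibitem{KleS73} D.~J. Kleitman and J.~Spencer. Families of $k$-independent sets. \emph{Discrete Mathematics}, 6:255--262, 1973.

\bibitem{PanH25} G.~Pantuso and M.~Hewitt. The L-Shaped method for stochastic programs with decision-dependent uncertainty. arXiv:2506.12753, 2025.

\bibitem{PopR94} S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom. \emph{Foundations of Physics}, 24:379--385, 1994.

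\bibitem{SinV15} Y.~Singer and J.~Vondr\'ak. Information-theoretic lower bounds for convex optimization with erroneous oracles. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Spa08} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.

\bibitem{Sze75} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

\bibitem{VanW69} R.~M. Van Slyke and R.~Wets. L-shaped linear programs with applications to optimal control and stochastic programming. \emph{SIAM Journal on Applied Mathematics}, 17:638--663, 1969.

\end{thebibliography}

\end{document}
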